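# How Many Pixels per Agent? Lossless Images of Stationary Teams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convolutional neural networks (CNNs) are applied to large multi-agent problems by drawing each agent as a Gaussian pulse on a pixel grid. We ask whether this image determines the agents. For a Poisson team in $\mathbb R^d$ we prove a sharp threshold at $d$ pixels per agent, whatever the pulse width. With more pixels, the image almost surely determines every agent. With fewer, no estimator finds even one agent exactly. Although the threshold agrees with a count of unknowns, that count is false for general pulses. Every truncated Gaussian loses information at all resolutions, while some real-analytic pulses, arbitrarily close to the Gaussian, are lossless at all resolutions.

## I. Introduction

Spatial problems with many agents are expensive to solve directly. Owerko, Kanatsoulis and Ribeiro [1], building on [2], convert sets of positions into images, train a CNN on a small window, and run it on a large one. Their analysis, extended in [3], treats the image as a stationary signal on the whole space. It does not ask what the conversion discards, although no network can restore that information.

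Recovering points from blurred samples is a classical problem. Sampling at the rate of innovation recovers finitely many Gaussian pulses on the line [4], and infinite streams with bounded local counts under special kernels [5]. In the plane, $(2K+1)^2$ samples determine $K$ positive sources [6]. Three nearby samples per source suffice when the sources are separated [7]. These results allow unknown amplitudes and come with algorithms, but they do not apply to a Poisson team, which is infinite and has arbitrarily large clusters and holes. Sharp density theorems are known for the linear Gaussian sampling problem on the line [8], but density alone does not decide even that problem in the plane [9]. Thresholds given by information dimension [10] let the designer choose the measurements.

In this paper, we keep the measurements of [1] and find their threshold in every dimension. To our knowledge, no such threshold was known for an infinite stream of Gaussian pulses, even on the line. Our contributions are the following.

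- **(C1)** Prove that more than $d$ pixels per agent determine the whole team.
- **(C2)** Prove that fewer than $d$ pixels per agent determine no agent.
- **(C3)** Construct an analytic, rapidly decaying pulse for which any positive number of pixels per agent suffices.

**Notation:** Calligraphic letters denote locally finite sets of points. We write $\ell^2=\ell^2(\mathbb Z^d)$, with basis $e_n$ and norm $\|\cdot\|$. Constants $C,c>0$ may change from line to line.

## II. Representing stationary teams as images

### A. Teams and Images

Given a team $\mathcal X\subset\mathbb R^d$, a pulse $f$ and a pixel width $\rho$, the image is

$$X(n)=\sum_{x\in\mathcal X}f(\rho n-x),\qquad n\in\mathbb Z^d. \tag{1}$$

**Assumption 1.** The team $\mathcal X$ is a Poisson process of intensity $\lambda>0$.

This is the large-window limit of the experiments in [1], where agents are placed uniformly at a fixed density. There are $1/(\lambda\rho^d)$ pixels per agent.

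**Definition 1.** The image is *lossless* if $\mathcal X$ is almost surely (a.s.) equal to a measurable function of $X$.

### B. Convolutional Neural Networks

A *task* is a square-integrable, possibly vector-valued signal $Y$ on the pixel grid, jointly stationary with $\mathcal X$. It is enough to consider CNNs with one hidden layer,

$$\Phi(X)=\sum_{j} v_j\tanh(h_j*X+b_j),$$

with finitely many channels and finitely supported filters. By stationarity, the mean squared error per pixel is $\mathcal L_\infty=\mathbb E|\Phi(X)(0)-Y(0)|^2$.

## III. Recovering a team from its image

**Assumption 2.** The pulse is $g(t)=\exp(-|t|^2/2\sigma^2)$ for some $\sigma>0$.

Up to normalization, this is the pulse of [1]. We require no relation between $\sigma$ and $\rho$.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) If $d\lambda\rho^d<1$, the image is lossless.*

*(b) If $d\lambda\rho^d>1$, every measurable map $\hat x$ from images to $\mathbb R^d$ satisfies $\mathbb P(\hat x(X)\in\mathcal X)=0$.*

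The proof is in Appendices A–C. It studies the *tangent space*, which is spanned by the changes in the image caused by infinitesimal moves of agents. Below the critical intensity, the image determines this space, and this space determines the team. The strategy is borrowed from Terracini's lemma and the identifiability theory of tensors [11], [12]. Since our problem is infinite, we replace algebraic dimension by von Neumann dimension, a type of argument used for random exponentials in [13]. We also use the link between dimension and small-noise estimation [14].

Above the critical intensity, we show that moving the agents can imitate any small, rapidly decaying change of the image. Infinitely many agents must move. Indeed, by property (G2) below, two distinct teams that differ in finitely many agents never have the same image.

## IV. Changing the pulse

Each agent has $d$ coordinates, so Theorem 1 may look like a count of equations and unknowns. That count can fail in both directions.

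**Theorem 2.** *Let Assumption 1 hold.*

*(a) If $f$ is $C^1$ and compactly supported, the image is not lossless for any $\lambda,\rho>0$.*

*(b) Every neighborhood of $g$ in the Schwartz space contains a positive real-analytic pulse $f$ whose image is lossless for all $\lambda,\rho>0$.*

The proof is in Appendix D. The critical value of $\lambda\rho^d$ is thus $1/d$ for the Gaussian, but it is $0$ or $\infty$ for pulses arbitrarily close to it. In particular, the rate of innovation is not a lower bound on the sampling rate of a stationary signal, even for an analytic and rapidly decaying filter. In (b), a pixel inside a large hole sees only the far tail of the pulse, and that tail encodes the surrounding agents.

## V. Consequences for learning

**Corollary 1.** *If the image is lossless, then for every task*

$$\inf_\Phi\mathcal L_\infty=\mathbb E\big|Y(0)-\mathbb E[Y(0)\mid\mathcal X]\big|^2 .$$

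*In the setting of Theorem 1(b), let $Y(n)$ be the displacement from $\rho n$ to the nearest agent. Then the right side is zero and the left side is positive.*

*Proof.* Networks with one $\tanh$ layer are dense in $L^2(\mu)$ for every finite measure $\mu$ on $\mathbb R^k$ [15]. By martingale convergence over growing windows, the infimum equals $\mathbb E|Y(0)-\mathbb E[Y(0)\mid X]|^2$. Both claims follow. ∎

As observed in [1], border effects vanish when the input window exceeds the output window by the receptive field. Training on finite windows therefore approaches this infimum.

The mobile infrastructure experiments of [1] have five task agents per $320\times320$ m window. The critical pixel width is $320/\sqrt{10}\approx101$ m, against the $1.25$ m used there. This is a limit for exact pixel values. It does not imply that pixels near that width are usable at finite precision.

## VI. Conclusions

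The Gaussian image of a Poisson team passes from determining every agent to determining none at $d$ pixels per agent. This threshold depends on the tail of the pulse, and arbitrarily small changes can move it to either extreme. We do not settle the case $d\lambda\rho^d=1$, and we give neither an efficient decoder nor an error rate under noise.

## Appendix A: The tangent space

In Appendices A–C we rescale so that $\rho=1$. Put $g_x=(g(n-x))_n\in\ell^2$, and let $\partial^\alpha g_x$ denote derivatives in $x$. We use two properties.

**(G1)** For $|\alpha|\le2$, we have $|\partial^\alpha g_x(n)|\le Ce^{-|n-x|^2/3\sigma^2}$. The map $x\mapsto g_x$ extends to an entire map with $\|\partial_1g_z\|\le Ce^{|\operatorname{Im}z|^2/\sigma^2}$.

**(G2)** The vectors $\partial^\alpha g_x$, over all $x\in\mathbb R^d$ and all $\alpha$, are linearly independent. Indeed, $\partial^\alpha g_x(n)/g(n)$ is $e^{n\cdot x/\sigma^2}$ times a polynomial with leading monomial $n^\alpha$, and such exponential polynomials are independent on $\mathbb Z^d$.

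We also use the Mecke formula [16]: for measurable $F\ge0$,

$$\mathbb E\sum_{x\in\mathcal X}F(x,\mathcal X\setminus\{x\})=\lambda\int\mathbb EF(x,\mathcal X)\,dx. \tag{2}$$

For a shift-equivariant random closed subspace $V\subset\ell^2$ with projection $\Pi_V$, let $\operatorname{Dim}V=\mathbb E\|\Pi_Ve_0\|^2$. For subspaces of $(\ell^2)^m$, sum over the $m$ components. This is the dimension function of a finite von Neumann algebra, and it has the following standard properties [17, Ch. V].

- It is strictly monotone, and continuous along increasing unions.
- It satisfies $\operatorname{Dim}\overline{V+V'}+\operatorname{Dim}(V\cap V')=\operatorname{Dim}V+\operatorname{Dim}V'$.
- For a bounded equivariant random operator on $(\ell^2)^m$, the dimensions of the kernel and of the closure of the range add up to $m$.

Define

$$T(\mathcal S)=\overline{\operatorname{span}}\{\partial_kg_x:x\in\mathcal S,\ k\le d\},\qquad J_x=\operatorname{span}\{\partial^\alpha g_x:1\le|\alpha|\le2\}.$$

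Call $\mathcal S$ *regular* if $J_x\cap T(\mathcal S\setminus\{x\})=\{0\}$ for every $x\in\mathcal S$. Subsets of regular sets are regular. The sum of a closed subspace and a finite-dimensional one is closed. Hence, by (G2), a regular set has *dual vectors* $b_{x,k}\in\ell^2$ such that, for $x,y\in\mathcal S$,

$$\langle b_{x,k},\partial_lg_y\rangle=\mathbf 1\{x=y,\ k=l\}.$$

**Lemma 1.** *A stationary set $\mathcal S$ of intensity $\mu$ has $\operatorname{Dim}T(\mathcal S)\le d\mu$, with equality if it is a.s. regular.*

*Proof.* Order the points of each cell $n+[0,1)^d$ lexicographically. Define an operator on $(\ell^2)^{md}$ by sending the basis vector $(n,j,k)$, $j\le m$, to $\partial_kg_x$, where $x$ is the $j$th point of cell $n$. Send it to zero if there is no such point.

This operator is bounded by (G1) and Schur's test. Its kernel contains the closed span of the basis vectors sent to zero, and equals that span if dual vectors exist. So the closure of its range has dimension at most $d\,\mathbb E\min(m,|\mathcal S\cap[0,1)^d|)$, with equality in the regular case. Let $m\to\infty$. ∎

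**Lemma 2.** *If $\lambda<1/d$, then $\mathcal X$ is a.s. regular. If $\lambda>1/d$, then $T(\mathcal X)=\ell^2$ a.s.*

*Proof.* Let $\lambda_c\le\infty$ be the infimum of the intensities at which $T(\mathcal X)=\ell^2$ a.s. Lemma 1 gives $\lambda_c\ge1/d$. It suffices to prove regularity for $\lambda<\lambda_c$, since Lemma 1 then gives $d\lambda\le1$ for all such $\lambda$.

Project the spanning vectors of $J_x$ onto $T(\mathcal X)^\perp$. Their Gram matrix is analytic in $x$, so $\dim(J_x\cap T(\mathcal X))$ takes a single value for almost every $x$. By ergodicity this value is a constant $j(\lambda)$. The function $j$ is bounded, nondecreasing and integer-valued.

Suppose that $j(\lambda)>0$ for some $\lambda<\lambda_c$. Then $j$ is a positive constant on some interval $[\mu,\mu+\varepsilon]\subset[\lambda,\lambda_c)$, and we may take $\mu/\varepsilon$ to be an integer. By Fubini, fix $x$ such that $U(\mathcal S)=J_x\cap T(\mathcal S)$ a.s. has this dimension at both endpoint intensities.

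Let $\mathcal A,\mathcal B,\mathcal B'$ be independent Poisson processes of intensities $\mu-\varepsilon,\varepsilon,\varepsilon$. Inclusion and equality of dimensions give

$$U(\mathcal A\cup\mathcal B)=U(\mathcal A\cup\mathcal B\cup\mathcal B')=U(\mathcal A\cup\mathcal B')\quad\text{a.s.}$$

Split a process of intensity $\mu$ into $\mu/\varepsilon$ independent parts and resample them one at a time. The subspace $U$ never changes. It therefore agrees on two independent copies, so it is deterministic.

Thus, at intensity $\mu$, a fixed nonzero $w\in J_x$ lies in $T$ a.s. By stationarity, so do all its shifts. The Fourier series of $w$ is analytic and not identically zero, so it is nonzero almost everywhere. Hence these shifts span a dense subspace of $\ell^2$, which contradicts $\mu<\lambda_c$.

So $j(\lambda)=0$ for $\lambda<\lambda_c$, and (2) gives regularity. ∎

**Lemma 3.** *If $\lambda<1/d$, then a.s. $\bigcap_{\mathcal F\text{ finite}}T(\mathcal X\setminus\mathcal F)=\{0\}$.*

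*Proof.* By Kolmogorov's zero–one law, the intersection is a deterministic shift-invariant space $V$. Take a Poisson process of intensity $\mu\in(\lambda,1/d)$. For jointly stationary subsets $\mathcal S,\mathcal S'$ of it, Lemmas 1 and 2 and the sum formula give

$$\operatorname{Dim}\big(T(\mathcal S)\cap T(\mathcal S')\big)=\operatorname{Dim}T(\mathcal S\cap\mathcal S').$$

These two nested spaces are therefore equal.

Let $\mathcal S_1,\mathcal S_2,\dots$ be independent thinnings with retention probability $\lambda/\mu$. Each $T(\mathcal S_i)$ contains $V$, so $V\subset T(\mathcal S_1\cap\dots\cap\mathcal S_m)$. Thus $\operatorname{Dim}V\le d\mu(\lambda/\mu)^m\to0$. ∎

## Appendix B: Proof of Theorem 1(a)

Throughout this appendix $\lambda<1/d$.

**Lemma 4.** *The projection $\Pi$ onto $T(\mathcal X)$ is a.s. a measurable function of $X$.*

*Proof.* Let $W$ be standard Gaussian white noise on $\mathbb Z^d$, independent of $\mathcal X$. Put

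$$Z_s=\sqrt s\,X+W,\qquad u_s=\mathbb E[W_0\mid Z_s],\qquad m(s)=\mathbb E\operatorname{Var}(X(0)\mid Z_s).$$

Then $1-\mathbb Eu_s^2=s\,m(s)$. For an $\mathcal X$-measurable random vector $h$, write $W(h)=\sum_nh_nW_n$, so that $\mathbb EW(h)^2=\mathbb E\|h\|^2$.

*Step 1: $\liminf_{s\to\infty}s\,m(s)\le d\lambda$.* Let $U$ be the restriction of $X$ to a finite cube $\Lambda\subset\mathbb Z^d$. By [18], the derivative in $s$ of the mutual information $I(U;\sqrt sU+W|_\Lambda)$ is half the minimum mean squared error of $U$ given $\sqrt sU+W|_\Lambda$. That error is at least $|\Lambda|m(s)$.

Cut $\Lambda+[0,1)^d$ into cubes of side $1/k$, and let $N$ list their agent counts. These are independent Poisson variables of mean $\lambda k^{-d}$, so their entropy satisfies $H(N)\le|\Lambda|(d\lambda\log k+C)$. Given $N$, these agents are independent and uniform in their cubes. By (G1),

$$\mathbb E\|U-\mathbb E[U\mid N]\|^2\le C|\Lambda|k^{-2}+o(|\Lambda|),$$

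where the last term comes from the agents outside. Conditioning on $N$ and using the Gaussian capacity bound gives

$$I(U;kU+W|_\Lambda)\le H(N)+\tfrac{k^2}2\,\mathbb E\|U-\mathbb E[U\mid N]\|^2 .$$

Letting $\Lambda$ grow, we obtain $\int_0^{k^2}m(s)\,ds\le d\lambda\log k^2+C$. This proves the claim.

*Step 2: $\mathbb E[W(h)\mid Z_s]\to0$ in $L^2$ whenever $h\in T(\mathcal X)$ a.s. and $\mathbb E\|h\|^2<\infty$.* These maps of $h$ are contractions, so it suffices to treat a family with dense span.

Let $B$ be an open rational box, and let $E$ be the event that it contains exactly one agent, $x$. Take

$$h=\mathbf 1_E\,\chi(\mathcal X\setminus B)\,\varphi(x)\,\partial_kg_x,$$

with $\chi$ bounded and measurable and $\varphi\in C_c^\infty(B)$. Every agent is alone in some such box. Hence a random vector orthogonal to all these $h$ is a.s. orthogonal to $T(\mathcal X)$, and the span is dense.

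Let $\psi$ be measurable with $|\psi|\le1$. Condition on $E$ and on $\mathcal X\setminus B$, whose image we call $y$. Then $x$ is uniform in $B$. The Cameron–Martin formula gives

$$\mathbb E_W\big[\psi(\sqrt s(y+g_x)+W)\,W(\partial_kg_x)\big]=s^{-1/2}\frac{\partial}{\partial x_k}\mathbb E_W\psi(\sqrt s(y+g_x)+W).$$

Integrating by parts against $\varphi$ yields $|\mathbb E[\psi(Z_s)W(h)]|\le C_hs^{-1/2}$, uniformly in $\psi$. This is convergence in $L^1$. Since $W(h)\in L^4$, convergence in $L^2$ follows.

*Step 3.* Let $\xi=W(e_0-\Pi e_0)$. By Lemmas 1 and 2, $\mathbb E\xi^2=1-d\lambda$. By Step 2, $\mathbb Eu_s^2=\mathbb E[u_sW_0]=\mathbb E[u_s\xi]+o(1)$. Therefore

$$\mathbb E(u_s-\xi)^2=s\,m(s)-d\lambda+o(1).$$

By Step 1, a subsequence of $u_s$ converges to $\xi$, so $\xi$ is a function of $(X,W)$. Integrating out $W$ shows that

$$\langle e_0-\Pi e_0,e_n\rangle=\mathbb E[\xi W_n\mid\mathcal X]$$

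is a function of $X$. Shifts give the other entries of $\Pi$. ∎

*Proof of Theorem 1(a).* Let $\mathcal X,\mathcal X'$ be conditionally independent samples of the team given $X$. It suffices to show that they are a.s. equal. By Lemma 4, $T(\mathcal X)=T(\mathcal X')$.

Add to both the same independent Poisson process $\mathcal Q$, of intensity less than $1/d-\lambda$. The resulting teams $\mathcal Z,\mathcal Z'$ are regular and have the same tangent space. Let $I$ be the set of isolated points of

$$\{y\in\mathbb R^d:\partial_1g_y\in T(\mathcal Z)\}.$$

The set $I$ is countable and depends only on $\mathcal Z$. By the Lusin–Novikov theorem it can be enumerated measurably.

First, $\mathcal X'\subset I$. Indeed, let $y\in\mathcal X'$. Regularity of $\mathcal Z'$ and (G2) show that the vectors $\partial_k\partial_1g_y$, $k\le d$, are independent modulo $T(\mathcal Z')$. So the map $y'\mapsto\Pi_{T(\mathcal Z')^\perp}\partial_1g_{y'}$ vanishes at $y$ with injective derivative, and this zero is isolated.

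Next, condition on $\mathcal Z$ alone, and let $b_{x,k}$ be its dual vectors. For $y\in I\setminus\mathcal Z$ put

$$\mathcal S_y=\{x\in\mathcal Z:\langle b_{x,k},\partial_1g_y\rangle\ne0\text{ for some }k\}.$$

We claim that $\mathcal S_y$ is infinite. Otherwise the vector

$$w=\partial_1g_y-\sum_{x\in\mathcal S_y}\sum_k\langle b_{x,k},\partial_1g_y\rangle\,\partial_kg_x$$

lies in $T(\mathcal Z)$ and is orthogonal to every dual vector. For finite $\mathcal F\subset\mathcal Z$ we have $T(\mathcal Z)=T(\mathcal F)+T(\mathcal Z\setminus\mathcal F)$, so $w\in T(\mathcal Z\setminus\mathcal F)$. Lemma 3 gives $w=0$, which contradicts (G2).

If $\partial_1g_y\in T(\mathcal X)$, then $\mathcal S_y\subset\mathcal X$. This event has conditional probability zero, because $\mathcal X$ is an independent thinning of $\mathcal Z$. Also, no $y\in\mathcal Q$ has $\partial_1g_y\in T(\mathcal X)$, by regularity. So a.s. every $y\in I$ with $\partial_1g_y\in T(\mathcal X)$ belongs to $\mathcal X$.

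Every point of $\mathcal X'$ has these two properties. Thus $\mathcal X'\subset\mathcal X$, and symmetry gives equality. ∎

## Appendix C: Proof of Theorem 1(b)

Throughout this appendix $\lambda>1/d$. For a finitely supported family of displacements $a=(a_x)$, write $Da=\sum_xa_x\cdot\nabla g_x$. Define the weighted norm

$$\|w\|_*=\sum_ne^{|n|}|w_n|.$$

Let $r$ be a large integer and $\delta=e^{-\beta r^2}$, with $\beta$ chosen in Lemma 5. For a finite set $\mathcal S$, restrict $D$ to displacements on $\mathcal S$ and put $A=DD^*$. Define

$$\|w\|_{\mathcal S}^2=\langle w,(I+\delta^{-2}A)^{-1}w\rangle=\min_a\big(\|w-Da\|^2+\delta^2\|a\|^2\big), \tag{3}$$

$$\Psi(\mathcal S)=\frac{\log\det(I+\delta^{-2}A)}{\log\delta^{-2}}.$$

The Hilbert norm (3) is at most $\|w\|$ and decreases as $\mathcal S$ grows. We extend it to complex $w$.

By the matrix determinant lemma, adding a point $x$ increases $\Psi$ by an amount in $[0,2d]$ when $r$ is large. The increase is at least $1/2$ if $\|\partial_1g_x\|_{\mathcal S}>\delta^{1/2}$.

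**Lemma 5.** *There is $\beta>0$ such that the following holds for large $r$ and every finite $\mathcal S$. If $\|\partial_1g_x\|_{\mathcal S}\le\delta^{1/2}$ on at least half of $[0,r]^d$, then $\|e_0\|_{\mathcal S}\le e^{-r^2}$.*

*Proof.* We use the two-constants theorem in the following form. There is $\theta=\theta(d)>0$ with this property. Let $F$ be holomorphic with $|F|\le M$ on the polydisc of radius 2, and suppose $|F|\le\eta M$ on half of $[0,1]^d$, where $\eta<1$. Then $|F|\le\eta^\theta M$ on the unit polydisc.

For $d=1$ and a set of measure at least $\kappa$, this follows by comparing $\log|F/M|$ with the Green potential of Lebesgue measure on the set. That potential is at most $C$ everywhere and at least $c\kappa$ on the unit disc. Fubini then gives the general case, one variable at a time.

Apply this to $F(z)=\langle\partial_1g_{rz},h\rangle_{\mathcal S}$ with $\|h\|_{\mathcal S}=1$. By (G1),

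$$\|\partial_1g_z\|_{\mathcal S}\le Ce^{4dr^2/\sigma^2}\delta^{\theta/2}\qquad\text{for }|z|_\infty\le r.$$

Choose $\beta$ so that the right side is at most $Ce^{-2r^2}$.

The vector $G_z=\partial_1g_z/g(z)$ has entries $\sigma^{-2}(n_1-z_1)g(n)e^{n\cdot z/\sigma^2}$. With $z'=z+(2\pi i\sigma^2,0,\dots,0)$ we get

$$(G_z-G_{z'})(n)=2\pi i\,g(n)e^{n\cdot z/\sigma^2}.$$

The average of this vector over $z\in i[0,2\pi\sigma^2]^d$ is $2\pi ie_0$. Hence $\|e_0\|_{\mathcal S}\le Ce^{-2r^2}$. ∎

**Lemma 6.** *There are $K,c>0$ such that, for large $r$, the following holds with probability at least $1-e^{-cr^d}$. Some $a$ supported on the agents with $|x|\le Kr$ satisfies*

$$\sum_x|a_x|\le e^{Kr^2},\qquad\|e_0-Da\|_*\le\tfrac14 .$$

*Proof.* Split $\mathcal X$ into independent Poisson processes $\mathcal P$ and $\mathcal Q$, of intensities $\lambda-\varepsilon>1/d$ and $\varepsilon>0$. Let $\Lambda$ be a cube made of $m^d$ lattice cubes of side $r$, with $m$ fixed.

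*Step 1: $\mathbb E\Psi(\mathcal P\cap\Lambda)\ge(m^d-o(1))r^d$ as $r\to\infty$.* Fix $\eta>0$. Since $T(\mathcal P)=\ell^2$ a.s., there are $t,R>0$ with

$$\mathbb E\min_a\big(\|e_0-Da\|^2+t^2\|a\|^2\big)\le\eta,$$

where $a$ is supported on $\mathcal P\cap[-R,R]^d$. Let $A$ be the operator of $\mathcal P\cap\Lambda$. By (3) with $t$ in place of $\delta$,

$$\mathbb E\langle e_n,A(A+t^2)^{-1}e_n\rangle\ge1-\eta\qquad\text{whenever }n+[-R,R]^d\subset\Lambda.$$

Concavity of the logarithm gives $\log(1+\alpha/\delta^2)\ge\frac{\alpha}{\alpha+t^2}\log(t^2/\delta^2)$ for $\alpha\ge0$. Summing over eigenvalues, $\Psi\ge(1-o(1))\operatorname{tr}A(A+t^2)^{-1}$. Since $\eta$ is arbitrary, the claim follows.

*Step 2: $\mathbb E\Psi(\mathcal X\cap\Lambda)\le((m+2C_0)^d+o(1))r^d$, where $C_0=3\sigma\sqrt\beta$.* Now let $A$ be the operator of $\mathcal X\cap\Lambda$. Hadamard's and Jensen's inequalities bound the expected log-determinant by $\sum_n\log(1+\delta^{-2}\mathbb EA_{nn})$. By (G1),

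$$\mathbb EA_{nn}\le Ce^{-\operatorname{dist}(n,\Lambda)^2/2\sigma^2}.$$

Each pixel within distance $C_0r$ of $\Lambda$ contributes at most $1+o(1)$ to $\mathbb E\Psi$. All other pixels together contribute $o(1)$.

*Step 3: one cube adds little.* Fix $m$ with $(m+2C_0)^d-m^d<\varepsilon m^d/64$. Starting from $\mathcal P\cap\Lambda$, add the points of $\mathcal Q$ one small cube at a time. By Steps 1 and 2, some cube $B$ increases $\mathbb E\Psi$ by at most $\varepsilon r^d/32$. Translate $\Lambda$ so that $B=[0,r)^d$. Let $\mathcal S_0\subset\mathcal S_1$ be the sets before and after this addition.

Both sets are Poisson processes with $O(r^d)$ expected points, and one point changes $\Psi$ by at most $2d$. Apply Chernoff's bound to the number of points, and McDiarmid's inequality given that number. Outside an event of probability $Ce^{-cr^d}$, we get $|\mathcal S_1|\le Cr^d$ and

$$\Psi(\mathcal S_1)-\Psi(\mathcal S_0)<\varepsilon r^d/16,\qquad N:=|\mathcal Q\cap B|\ge\varepsilon r^d/2. \tag{4}$$

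Given $\mathcal S_0$ and $N$, insert the $N$ independent uniform points in order. Call an insertion a success if the current set already has $\|e_0\|_{\mathcal S}\le e^{-r^2}$, or if $\Psi$ increases by at least $1/2$. By Lemma 5, each insertion succeeds with conditional probability at least $1/2$. So at least $N/4$ succeed, except with probability $e^{-cN}$.

If $\|e_0\|_{\mathcal S_1}>e^{-r^2}$, every success is an increase. The total increase is then at least $N/8$, which contradicts (4). Hence $\|e_0\|_{\mathcal S_1}\le e^{-r^2}$ with probability at least $1-Ce^{-cr^d}$.

*Step 4: the weighted norm.* The minimizer in (3) now satisfies $\|e_0-Da\|\le e^{-r^2}$ and $\sum_x|a_x|\le e^{(\beta+1)r^2}$. Take $K$ large compared with $m,\beta,\sigma$ and $d$.

The pixels with $|n|\le Kr$ contribute at most $Cr^de^{Kr-r^2}$ to $\|e_0-Da\|_*$. For $|n|>Kr$, property (G1) gives $|Da(n)|\le Ce^{(\beta+1)r^2-|n|^2/12\sigma^2}$. Both contributions tend to zero as $r\to\infty$. ∎

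**Lemma 7.** *The total variation distance between the laws of $X+w$ and $X$ tends to zero as $\|w\|_*\to0$.*

*Proof.* Fix $\eta>0$. Apply Lemma 6 around each pixel $n$, with $r_n=r_0+\lceil|n|^{1/4}\rceil$. For large $r_0$, all these applications succeed on an event $E$ of probability at least $1-\eta$. They give displacements $a^{(n)}$.

For finitely supported $u$, set $Lu=\sum_nu_na^{(n)}$. On $E$,

$$\|u-DLu\|_*\le\tfrac14\|u\|_*,\qquad\sum_xe^{3|x|/4}|(Lu)_x|\le M\|u\|_*. \tag{5}$$

Here $M=\sup_n\exp(Kr_n^2+Kr_n-|n|/4)$ is finite and deterministic.

Cut each cell $n+[0,1)^d$ into cubes of side $1/\lceil s^{-1}e^{|n|/2}\rceil$, with $s\in(0,1)$ chosen below. Condition on all the counts. The agents $x_i$ are then independent and uniform in known cubes $B_i$.

Outside a set of counts of probability at most $\eta$, some configuration $\mathbf x^\circ\in\prod_iB_i$ belongs to $E$. Fix one, and keep its operator $L$ as the agents vary. Put $t_i=|x_i^\circ|$.

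We have $\|\partial^\alpha g_x\|_*\le Ce^{|x|}$ for $|\alpha|\le2$. So, for every $\mathbf x\in\prod_iB_i$,

$$\|(D(\mathbf x)-D(\mathbf x^\circ))Lu\|_*\le Cs\sum_ie^{t_i/2}|(Lu)_i|\le CsM\|u\|_*.$$

Choose $s$ with $CsM\le1/4$. For finite $\Gamma\subset\mathbb Z^d$, define an operator on $\mathbb R^\Gamma$ by $H(\mathbf x)u=(D(\mathbf x)Lu)|_\Gamma$. In the norm $\|\cdot\|_*$ it is within $1/2$ of the identity, so $\|H^{-1}\|\le2$.

The vector field

$$V(\mathbf x)=LH(\mathbf x)^{-1}(w|_\Gamma)$$

moves finitely many agents, and the derivative of $X|_\Gamma$ along it is exactly $w|_\Gamma$. Let $\partial_{ik}$ denote differentiation in the $k$th coordinate of $x_i$. By (5), $\|\partial_{ik}H\|\le CMe^{t_i/4}$. Using (5) again, together with $\partial H^{-1}=-H^{-1}(\partial H)H^{-1}$, we obtain

$$|V_{ik}|\le2Me^{-3t_i/4}\|w\|_*,\qquad|\partial_{ik}V_{ik}|\le CM^2e^{-t_i/2}\|w\|_* .$$

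Let $\psi:\mathbb R^\Gamma\to[-1,1]$ be smooth with bounded gradient. Integrate by parts in each coordinate, keeping the boundary terms. This gives

$$\big|\mathbb E[w\cdot\nabla\psi(X|_\Gamma)\mid\text{counts}]\big|\le\sum_{i,k}\Big(\frac{2\sup|V_{ik}|}{\operatorname{side}(B_i)}+\sup|\partial_{ik}V_{ik}|\Big)\le C_\eta\|w\|_*\sum_ie^{-t_i/4}.$$

The last sum is at most $C\sum_{x\in\mathcal X}e^{-|x|/4}$, which has finite mean. Apply the bound to $\psi(\cdot+\tau w|_\Gamma)$ and integrate over $\tau\in[0,1]$. We get

$$\big|\mathbb E\psi((X+w)|_\Gamma)-\mathbb E\psi(X|_\Gamma)\big|\le2\eta+C_\eta\|w\|_*,$$

uniformly in $\Gamma$ and $\psi$. These test functions determine the total variation distance, and $\eta$ is arbitrary. ∎

*Proof of Theorem 1(b).* Let $\nu_x$ be the law of $X+g_x$. The map $x\mapsto g_x$ is continuous in $\|\cdot\|_*$. By Lemma 7, $x\mapsto\nu_x$ is therefore continuous in total variation. Hence every $\nu_x$ is absolutely continuous with respect to $\nu=\sum_j2^{-j}\nu_{q_j}$, where $(q_j)$ enumerates $\mathbb Q^d$.

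The sets $\{\hat x=x\}$ are disjoint, so all but countably many of them are $\nu$-null. By (2),

$$\mathbb P(\hat x(X)\in\mathcal X)=\lambda\int\nu_x(\{\hat x=x\})\,dx=0.\qquad∎$$

## Appendix D: Proof of Theorem 2

*Part (a).* The agents in $(0,1)^d$ affect only finitely many pixels, say $m$. Choose $k>m/d$. With positive probability this cube holds exactly $k$ agents. Given the agents outside, the image depends on these $k$ agents through a $C^1$ map $(0,1)^{dk}\to\mathbb R^m$.

Take a small neighborhood of a point where the agents are distinct and the derivative has maximal rank. There, the constant rank theorem turns the map into a projection with fibers of positive dimension. By Fubini, no decoder is correct almost everywhere on this neighborhood. ∎

*Part (b).* We store counts in the digits of a sum, a device familiar from [19].

*Construction.* Let $R_0$ be a large integer, and set

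$$R_{j+1}=\lceil\exp(R_j^{d+1})\rceil,\qquad Q_j=(-R_j,R_j)^d,\qquad b_j=R_{j+1}^{d+1},\qquad\kappa_j=R_{j+2}^{-d-1}.$$

Cut $Q_{j+1}$ into cubes of side $1/R_j$, numbered $0,\dots,m_j-1$. Choose a smooth $h_j\ge0$ that is supported in $Q_{j+1}$ and positive on $Q_j$. Require that it equal $b_j^{\,i}$ on the $i$th cube, outside an exceptional set $E_j$ of total volume at most $\kappa_j$.

Let $\chi\ge0$ be a smooth cutoff supported in $Q_0$, with $\chi g$ inside the given neighborhood of $g$. Put

$$\varphi=\chi g+\sum_{j\ge0}\varepsilon_jh_j>0 .$$

Let the $\varepsilon_j>0$ decrease so fast that the series converges in the Schwartz space, its sum stays inside the neighborhood, and

$$\sum_{l>j}\varepsilon_l\|h_l\|_{L^1}\le\kappa_j\varepsilon_j,\qquad\varepsilon_jb_j^{m_j}\le\varepsilon_{j-1}/2 .$$

Whitney's approximation theorem [20] states that, for any positive continuous function $\eta$, there is a real-analytic $f$ with $|\partial^\alpha(f-\varphi)(t)|<\eta(t)$ whenever $|\alpha|\le1/\eta(t)$. Choose $\eta$ below both $\varphi/2$ and a small multiple of $e^{-|t|}$, with $\int_{\mathbb R^d\setminus Q_j}\eta\le\kappa_j\varepsilon_j$ for all $j$. Then $f$ is positive, lies in the neighborhood, and satisfies, for $j\ge1$,

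$$f\ge\varepsilon_{j-1}/2\ \text{ on }Q_j\setminus E_{j-1},\qquad\int_{\mathbb R^d\setminus Q_j}|f-\varepsilon_jh_j|\le2\kappa_j\varepsilon_j. \tag{6}$$

*Decoding.* Fix $\lambda$ and $\rho$. Call $p\in\rho\mathbb Z^d$ a *candidate* if $|p|_\infty\le R_{j+1}/2$. Call it *empty* if $p-Q_j$ contains no agent. With probability tending to one as $j\to\infty$, the following all hold.

1. Some candidate is empty. Indeed, at least $c(R_{j+1}/R_j)^d$ candidates have disjoint boxes, and each is empty with probability $e^{-\lambda(2R_j)^d}$.
2. Fewer than $b_j$ agents lie in $2Q_{j+1}$.
3. For every candidate $p$, no agent lies in $p-(E_{j-1}\cup E_j)$.
4. For every candidate $p$, we have $\sum_{x\in\mathcal X\setminus(p-Q_j)}|f-\varepsilon_jh_j|(p-x)<\varepsilon_j/2$.

Items 2–4 follow from Markov's inequality and (6), with a union bound over the $O(R_{j+1}^d)$ candidates.

On this event, a nonempty candidate has pixel value at least $\varepsilon_{j-1}/2$. An empty candidate $p$ has a value that differs by less than $\varepsilon_j/2$ from

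$$\varepsilon_j\sum_iN_ib_j^{\,i},$$

where $N_i<b_j$ counts the agents $x$ with $p-x$ in the $i$th cube. This value is less than $\varepsilon_jb_j^{m_j}\le\varepsilon_{j-1}/2$. So the darkest candidate is empty.

Divide its value by $\varepsilon_j$, round to the nearest integer, and read the digits in base $b_j$. This recovers every $N_i$, and so locates every agent with $|x|_\infty<R_{j+1}/2$ to within $\sqrt d/R_j$. These estimates are functions of $X$, and they converge in probability to $\mathcal X$ in the vague topology. Hence the image is lossless. ∎
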